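\documentclass[10pt,a4paper]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Global Convergence of Gradient Methods on Tree Tensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In deep diagonal linear networks, an imbalance between the layers is conserved by gradient flow and forces its convergence. We prove that imbalance also yields global convergence in a class of deep nonlinear models, tree tensor networks, which includes the Tucker, tensor train and hierarchical Tucker formats. The tree is arbitrary, the student need only be as wide as the teacher, and the loss is the unregularized population square loss. For almost every teacher and almost every initialization satisfying a scale-free imbalance condition, gradient flow and gradient descent reach zero loss exponentially fast. This holds although the loss has saddle points of arbitrarily high order. For a random orthogonal initialization with graded scales, we show that gradient flow converges for every teacher, in polynomial time when the number of nodes is fixed. For the Tucker format we obtain an explicit rate for every teacher and every initialization scale.
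\end{abstract}

\section{Introduction}

Gradient methods routinely find global minimizers of the nonconvex losses of deep networks. Proofs of this behavior usually require a linear network, a very wide network, or an initial point close to a solution. Much less is known about a deep nonlinear network that is no larger than the one it has to learn and that starts from random weights.

Labarri\`ere, Molinari, Rosasco, Vega and Villa \cite{lab} isolate a simple mechanism in deep diagonal linear networks, where $\theta=u^1\odot\dots\odot u^L$. Gradient flow conserves the differences between squared weights. If these differences are nondegenerate at initialization, the Jacobian of the parameterization stays uniformly surjective, and a Polyak--\L{}ojasiewicz loss decays exponentially. They name models with homogeneous nonlinearities as a next step.

We take this step for networks whose nonlinearity is the product. The layers sit on the nodes of a rooted tree. Node $v$ receives features $\phi_v(x_v)$ of its own input and the activations $a_c$ of its children, and it returns
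\begin{equation}\label{eq:net}
a_v=W_v^\top\Big(\phi_v(x_v)\otimes\bigotimes_{c\to v}a_c\Big)\in\R^{r_v}.
\end{equation}
The scalar activation of the root is the prediction. These \emph{tree tensor networks} are standard formats for high-dimensional tensors \cite{ose,gra}, and they are closely related to convolutional networks with product pooling \cite{css}. A star gives the Tucker format, a path gives the tensor train, and a binary tree gives the hierarchical Tucker format.

The argument of \cite{lab} does not carry over. At the widths of interest, the network has far fewer weights than the tensor it represents has entries, so its Jacobian is never surjective. Imbalance does not remove the saddle points either, and many of them have no direction of negative curvature. We show that it does give them a special geometry, which prevents them from attracting a set of positive measure. Our results are the following.
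\begin{itemize}
\item For every tree and almost every teacher no wider than the student, gradient flow and gradient descent converge exponentially fast to a global minimizer from almost every imbalanced initialization, at any scale (Theorem \ref{thm:main}).
\item For every tree and \emph{every} such teacher, gradient flow converges from a random orthogonal initialization with graded scales. For a fixed number of nodes, the time is polynomial in the dimensions and in the condition number (Theorem \ref{thm:poly}).
\item For the Tucker format no grading is needed, and we give a closed-form rate for every teacher and every scale (Theorem \ref{thm:tucker}).
\end{itemize}
To our knowledge, these are the first global convergence guarantees for unmodified gradient methods on general tree tensor networks.

\subsection{Related works}

\paragraph{Conservation laws and linear networks} Conserved differences of Gram matrices are a standard tool \cite{dhl,mgp}. They give exponential rates for linear networks under suitable imbalance \cite{clc,mvm,lab}. Convergence from almost every initialization is studied in \cite{clc,brtw}, where non-strict saddles are the obstacle beyond two layers. Recent work on the mirror structure and the implicit bias of linear networks includes \cite{vega,zhao}.

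\paragraph{Landscapes of tensor networks} The closest results are those of Frandsen and Ge \cite{fg} and of Furman et al.\ \cite{fur}. The former prove that a \emph{regularized} Tucker loss has no spurious local minimum. They minimize it in polynomial time by a local search with additional randomized steps that escape high-order saddles. The latter study general trees at minimum-norm, or balanced, weights, and show that a benign landscape can coexist with worst-case hardness. They also record the conservation law used below. The absence of spurious local minima does not by itself imply convergence, because a degenerate saddle can attract an open set, as $0$ does for $x\mapsto x^3$. Networks with cycles can have spurious local minima even when overparameterized \cite{cll}.

\paragraph{Convergence for tensor formats} Local guarantees, or guarantees after a spectral initialization, are known for alternating least squares \cite{ru}, scaled gradient descent \cite{tong} and Riemannian gradient descent \cite{qwz}. A modified gradient descent with reinitializations is analyzed for overparameterized CP decompositions in \cite{wang}. The implicit bias of hierarchical factorizations is studied in \cite{rmc}.

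\paragraph{Borrowed techniques} At tensors of full rank, the fibers of the parameterization are orbits of changes of basis \cite{uv}. We need their description at rank-deficient tensors. Our inductions from the leaves to the root follow the order of the hierarchical singular value decompositions \cite{ose,gra}. Invariant cones are the classical tool behind strict saddle avoidance \cite{lee}. Theorem \ref{thm:poly} uses the known contraction of Oja's flow \cite{yhm}. Theorem \ref{thm:tucker} uses the decay of the component orthogonal to the target, which is familiar from matrix factorization \cite{yd}.

\subsection{Notation}
We write $[L]=\{1,\dots,L\}$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_\op$ is the operator norm, and $\ran$ is the range. Symmetric matrices are ordered by $\succeq$. Null sets and ``almost every'' refer to Lebesgue measure.

\section{Tree Tensor Networks}

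Fix a rooted tree on $[L]$, with $L\ge2$, labeled so that each node $v<L$ has a parent $\pi(v)>v$. The root is $L$, and $c\to v$ means $\pi(c)=v$. Node $v$ has a feature dimension $n_v\ge1$ and a width $r_v\ge1$, with $r_L=1$. A node without input has $n_v=1$ and $\phi_v=1$. The weights are
\[
W_v\in\R^{m_v\times r_v},\qquad m_v=n_v\prod_{c\to v}r_c .
\]
We assume $r_v\le m_v$, as further outputs of a node would be linearly redundant. Define recursively
\[
\X_v=\R^{n_v}\otimes\bigotimes_{c\to v}\X_c,\qquad B_v=I_{n_v}\otimes\bigotimes_{c\to v}F_c,\qquad F_v=B_vW_v .
\]
The effective parameter is the tensor $\theta=\Phi(W):=F_L\in\X_L$, and the prediction of \eqref{eq:net} is $\langle\theta,\bigotimes_v\phi_v(x_v)\rangle$.

For $S\in\X_L$, let $S_{(v)}$ be its unfolding into a matrix with columns in $\X_v$. The ranges of the unfoldings are nested:
\begin{equation}\label{eq:nest}
\ran S_{(v)}\subset\R^{n_v}\otimes\bigotimes_{c\to v}\ran S_{(c)} .
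\end{equation}
Cutting the tree above $v$ gives
\begin{equation}\label{eq:cut}
\theta_{(v)}=B_vW_vE_v^\top,
\end{equation}
where $E_v$ depends only on the weights outside the subtree of $v$, and $E_L=1$.

The teacher is a network on the same tree, with the same $n_v$ and with widths $r_v^*\le r_v$. We mark its quantities with a star. Thus $V_v:=\ran\theta^*_{(v)}$ has dimension at most $r_v$. The loss is
\begin{equation}\label{eq:loss}
f(W)=\tfrac12\langle\theta-\theta^*,\Sigma(\theta-\theta^*)\rangle,\qquad \Sigma=\bigotimes_v\Sigma_v,\quad \Sigma_v\succ0 .
\end{equation}
This is the population square loss when the inputs $x_v$ are independent and $\Sigma_v=\mathbb E[\phi_v\phi_v^\top]$. For $\Sigma=I$ it is the usual tensor decomposition loss, and then
\begin{equation}\label{eq:grad}
\nabla_vf=B_v^\top(\theta-\theta^*)_{(v)}E_v .
\end{equation}
We study gradient flow, $\dot W=-\nabla f(W)$, and gradient descent, $W^{k+1}=W^k-\eta\nabla f(W^k)$. The flow exists for all $t\ge0$, since $\|W(t)-W(0)\|^2\le tf(W(0))$.

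\subsection{On the conserved imbalance}

For $v<L$, let $Y_v$ be the array $W_{\pi(v)}$ reshaped into a matrix whose $r_v$ rows are indexed by the output of $v$. Put
\[
\Delta_v=W_v^\top W_v-Y_vY_v^\top .
\]
Our condition on the initialization is
\begin{equation}\tag{$\mathcal B$}\label{eq:B}
\Delta_v\succ0\quad\text{for all }v<L .
\end{equation}
It defines an open cone, so it allows arbitrarily small weights. The cone is contained in
\[
\Omega=\{W:\ W_v\text{ is injective for all }v<L\},
\]
and on $\Omega$ all the $B_v$ are injective. The set $\Omega$ has full measure. Each of its points satisfies \eqref{eq:B} once the layers are multiplied by powers of two that increase fast enough from the root to the leaves. If the weights are drawn from a density and rescaled in this way, their law still has a density.

One coordinate of a deep diagonal linear network is a star with all dimensions equal to one. There, \eqref{eq:B} says that the root is the unique weight of smallest modulus. Up to the choice of the root, this is the assumption of \cite{lab}.

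\begin{proposition}\label{prop:conf}
Gradient flow conserves each $\Delta_v$. Let $\mathcal K$ be a compact set of weights satisfying \eqref{eq:B}. There are a compact set $\mathcal C\subset\Omega$ and $\eta_0>0$, with $\eta_0\|\nabla^2f\|_\op\le1/2$ on $\mathcal C$, such that the following holds. Started in $\mathcal K$, gradient flow and gradient descent with $\eta\le\eta_0$ stay in $\mathcal C$ and converge to a critical point.
\end{proposition}

\noindent\textbf{Proof.}
The map $\Phi$ is invariant under the \emph{gauge transformations} $(W_v,Y_v)\mapsto(W_vG,G^{-1}Y_v)$, with $G$ invertible. Differentiating at $G=I$ gives $W_v^\top\nabla_vf=(\nabla_{Y_v}f)Y_v^\top$. Hence $\dot\Delta_v=0$ along the flow. In a step of gradient descent the terms linear in $\eta$ cancel, so $\Delta_v$ changes by at most $\eta^2\|\nabla f\|^2$ in operator norm.

Choose $\sigma,D>0$ such that $f\le D$ and $2\sigma I\preceq\Delta_v\preceq DI$ on $\mathcal K$. Let
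\[
\mathcal C=\{W:\ f(W)\le D,\ \ \sigma I\preceq\Delta_v\preceq(D+\sigma)I\ \text{ for all }v<L\}.
\]
On $\mathcal C$ we have $W_v^\top W_v\succeq\sigma I$ for $v<L$. So $\mathcal C\subset\Omega$ and $\|\theta\|^2\ge\sigma^{L-1}\|W_L\|^2$, which bounds $W_L$. The identities $\|W_v\|^2=\|W_{\pi(v)}\|^2+\tr\Delta_v$ bound the other layers. Thus $\mathcal C$ is compact, and the flow stays in it.

Let $M$ bound $\|\nabla f\|$ and $\|\nabla^2f\|_\op$ within distance one of $\mathcal C$, and take $\eta_0=\min\{1/(2M),\sigma/(2D)\}$. Each step from a point of $\mathcal C$ lowers $f$ by at least $\frac\eta2\|\nabla f\|^2$. The accumulated change of $\Delta_v$ is therefore at most $2\eta D\le\sigma$, and by induction the iterates stay in $\mathcal C$.

Finally, a bounded gradient trajectory of an analytic function converges to a critical point \cite{loj}. So does a bounded gradient descent sequence with the above decrease \cite{ama}.\qed\\

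If $r_v=m_v$ for all $v<L$, then $B_L$ is square, and along the flow the Jacobian $J=D\Phi(W)$ satisfies $JJ^\top\succeq B_LB_L^\top\succeq\prod_{v<L}\lambda_{\min}(\Delta_v)\,I$. This is the bound of \cite{lab}, but it requires a root as large as the whole tensor.

At smaller widths, saddles survive inside the cone. Take a star with $d$ leaves of width one, a scalar root $z$, and $\theta^*=e_1^{\otimes d}$. For unit leaves with first coordinates $y_1,\dots,y_d$, the loss is $\frac12+\frac12z^2-zy_1\cdots y_d$. Within distance $\varepsilon$ of the saddle $z=0$, $y=0$, it drops by only $O(\varepsilon^{2d})$.

\subsection{Global convergence for Tree Tensor Networks}

\begin{theorem}\label{thm:main}
Fix the tree, the matrices $\Sigma_v$ and the widths $r_v^*\le r_v$. For all teacher weights $W^*$ outside a proper algebraic subset, the following statements hold.
\begin{enumerate}
\item For almost every $W(0)$ satisfying \eqref{eq:B}, gradient flow converges to a point $W_\infty$ with $\Phi(W_\infty)=\theta^*$. Moreover, $\|W(t)-W_\infty\|\le Ce^{-ct}$ for some $C,c>0$ depending on the trajectory.
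\item Let $\mathcal K$ and $\eta_0$ be as in Proposition \ref{prop:conf}. For every $\eta\in(0,\eta_0]$ and almost every $W^0\in\mathcal K$, the same conclusion holds for gradient descent.
\end{enumerate}
\end{theorem}

The proof shows that, at a saddle without negative curvature, every null direction of the Hessian is tangent to the fiber $\Phi^{-1}(\theta)$. The loss is constant on that fiber. Once the loss is minimized over the other directions, the saddle therefore becomes a local \emph{maximum}, whatever its order. Such a point cannot attract a set of positive measure.

\paragraph{The fibers} The substitution $W_v\mapsto(\Sigma_v^{1/2}\otimes I)W_v$, applied to the student and to the teacher, preserves $\Omega$ and reduces \eqref{eq:loss} to the case $\Sigma=I$. Propositions \ref{prop:fiber} and \ref{prop:hess} are invariant under this substitution, so we prove them for $\Sigma=I$.

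Fix $W\in\Omega$. Let $R_v=\ran E_v^\top\subset\R^{r_v}$ be the part of the output of $v$ that the rest of the network uses. Then $K_v:=\ran\theta_{(v)}=F_vR_v$. Define the space of \emph{dormant} directions by
\[
\mathcal D=\{u=(u_v)_{v\in[L]}:\ u_v\text{ vanishes on }R_v\text{ for all }v\}.
\]
Let $\mathcal N$ be the span of $\mathcal D$ and of the gauge directions, which move $(W_v,Y_v)$ by $(W_vX,-XY_v)$. By \eqref{eq:cut} and gauge invariance, $\mathcal N\subset\ker J$.

\begin{lemma}\label{lem:normal}
Suppose that $\rank(E_v^{*\top}E_v)=\rank E_v$ for all $v$, and let $Ju$ be orthogonal to $\ran J^*$. After adding an element of $\mathcal N$ to $u$, we have $B_v^{*\top}B_vu_v=0$ for all $v$.
\end{lemma}

\noindent\textbf{Proof.}
Put $\Lambda_v=B_v^{*\top}B_v$, and let a dot denote the derivative with respect to $W$ in the direction $u$. We treat $v=1,\dots,L$ in turn. Assume that $\Lambda_cu_c=0$ for all $c<v$. The recursion
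\[
\Lambda_v=I_{n_v}\otimes\bigotimes_{c\to v}W_c^{*\top}\Lambda_cW_c
\]
shows, by induction from the leaves, that $\dot\Lambda_v=0$. Orthogonality to the variations of $W_v^*$ means $B_v^{*\top}(Ju)_{(v)}E_v^*=0$. Differentiating $B_v^{*\top}\theta_{(v)}=\Lambda_vW_vE_v^\top$, we obtain
\[
\Lambda_vu_vE_v^\top E_v^*=-\Lambda_vW_v\dot E_v^\top E_v^* .
\]
For $v=L$ this reads $\Lambda_Lu_L=0$. For $v<L$, the rank assumption gives $\ran(E_v^\top E_v^*)=R_v$. Hence there is a matrix $X$ such that $\Lambda_v(u_v-W_vX)$ vanishes on $R_v$. Subtract from $u$ the gauge direction given by $X$. Then subtract the dormant direction that agrees with the new $u_v$ on $R_v^\perp$ and is zero at the other nodes. Now $\Lambda_vu_v=0$, and neither $Ju$ nor any $u_c$ with $c<v$ has changed.\qed

\begin{proposition}\label{prop:fiber}
For every teacher and every $W\in\Omega$, the following statements hold.
\begin{enumerate}
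\item $\Phi$ is constant on an analytic submanifold through $W$ whose tangent space at $W$ is $\ker J$.
\item If $W$ is a local minimizer of $f$, then $\theta=\theta^*$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.}\\
1. By \eqref{eq:nest} and the injectivity of $B_v$, we have $W_vR_v\subset\R^{n_v}\otimes\bigotimes_{c\to v}R_c$. By induction from the leaves, each $W'\in W+\mathcal D$ therefore satisfies $F_v'=F_v$ on $R_v$. As $R_L=\R$, the map $\Phi$ is constant on the affine space $W+\mathcal D$.

Applying gauge transformations to this space gives an analytic map into $\Phi^{-1}(\theta)$, whose differential at the base point has range $\mathcal N$. Its restriction to a complement of the kernel of that differential parameterizes a submanifold tangent to $\mathcal N$. Lemma \ref{lem:normal} with $W^*=W$ gives $\ker J=\mathcal N$, because $B_v^\top B_v$ is invertible.

\noindent2. The points of $W+\mathcal D$ near $W$ are also local minimizers. Since $\nabla f$ is polynomial, all points of $W+\mathcal D$ are critical. We construct, node by node, a point $W'\in W+\mathcal D$ with $\ran F_v'\supset V_v$ for all $v<L$.

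Suppose that this inclusion holds at all nodes before $v$. By \eqref{eq:nest}, $\ran B_v'$ contains $V_v$. It also contains $K_v$, since $\Phi(W')=\theta$. So the vanishing of \eqref{eq:grad} at $W'$ implies
\[
(\theta-\theta^*)_{(v)}E_v'=0 .
\]
For $v=L$ this is the claim. For $v<L$, multiply on the right by $F_v'^\top$ to get $\theta_{(v)}\theta_{(v)}^\top=\theta^*_{(v)}\theta_{(v)}^\top$. Thus $K_v\subset V_v$. Moreover,
\[
\dim R_v^\perp=r_v-\dim K_v\ge\dim V_v-\dim K_v .
\]
We may therefore redefine $W_v'$ on $R_v^\perp$ so that $B_v'W_v'R_v^\perp$ contains a complement of $K_v$ in $V_v$. The new point lies in $W+\mathcal D$, satisfies $\ran F_v'\supset V_v$, and has the same $F_c'$ for $c<v$.\qed

\paragraph{The Hessian} The next result is the only place where the teacher has to be generic.

\begin{proposition}\label{prop:hess}
For all $W^*$ outside a proper algebraic subset, every critical point $W\in\Omega$ with $\nabla^2f(W)\succeq0$ satisfies $\ker\nabla^2f(W)=\ker J$.
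\end{proposition}

\noindent\textbf{Proof.}
Call $W^*$ exceptional if there are a critical point $W\in\Omega$ and a vector $u\in\ker\nabla^2f(W)$ such that $Ju$ is not orthogonal to $\ran J^*$. The exceptional set is semialgebraic. Suppose that it has an interior point. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset \cite{vdd}. So on some open set we can choose such a critical point $W$ as a $C^1$ function of $W^*$. Differentiating $J^\top(\theta-\theta^*)=0$ gives
\[
\nabla^2f(W)\,\frac{\partial W}{\partial W^*}=J^\top J^* .
\]
Hence $u^\top J^\top J^*=0$ for all $u\in\ker\nabla^2f(W)$, a contradiction. The exceptional set thus has empty interior. Being semialgebraic, it lies in a proper algebraic subset.

Now let $W^*$ be nonexceptional, and let $W\in\Omega$ be critical with $H=\nabla^2f(W)\succeq0$. By the first part of Proposition \ref{prop:fiber}, the quadratic form $H$ vanishes on $\ker J$. Since $H\succeq0$, we get $\ker J\subset\ker H$.

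Conversely, let $u\in\ker H$. Criticality reads
\begin{equation}\label{eq:crit}
B_v^\top\theta_{(v)}E_v=B_v^\top\theta^*_{(v)}E_v,\qquad\text{that is,}\qquad B_v^\top F_v\,E_v^\top E_v=B_v^\top F_v^*\,E_v^{*\top}E_v .
\end{equation}
For $v<L$ the matrix $B_v^\top F_v$ is injective, so $\rank(E_v^{*\top}E_v)=\rank E_v$. This also holds for $v=L$. By Lemma \ref{lem:normal} and $\mathcal N=\ker J\subset\ker H$, we may assume that $B_v^{*\top}B_vu_v=0$ for all $v$.

It follows that $(B_vu_v)^\top\theta^*_{(v)}=0$. Multiplying \eqref{eq:crit} by $u_v^\top$ on the left and by $F_v^\top$ on the right gives $(B_vu_v)^\top\theta_{(v)}\theta_{(v)}^\top=0$. Hence
\begin{equation}\label{eq:orth}
(B_vu_v)^\top(\theta-\theta^*)_{(v)}=0\quad\text{for all }v .
\end{equation}
By multilinearity, $D^2\Phi(u,u)$ is a sum of networks in which two weights $W_v,W_{v'}$, with $v<v'$, are replaced by $u_v,u_{v'}$. Node $v'$ lies outside the subtree of $v$, so the unfolding of such a term at $v$ has the form $B_vu_v\widetilde E^\top$. By \eqref{eq:orth}, the term is orthogonal to $\theta-\theta^*$. Therefore
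\[
0=\langle u,Hu\rangle=\|Ju\|^2+\langle\theta-\theta^*,D^2\Phi(u,u)\rangle=\|Ju\|^2 ,
\]
and $u\in\ker J$.\qed

\paragraph{The dynamics} Call a critical point $w$ \emph{clean} if its Hessian $H$ is positive semidefinite and $f$ is constant on an analytic submanifold through $w$ whose tangent space at $w$ is $\ker H$. In contrast to the Morse--Bott condition, the other points of the submanifold need not be critical. The following lemma is proved in Appendix \ref{app:dyn}.

\begin{lemma}\label{lem:dyn}
Let $w$ be a critical point of a polynomial $f\ge0$, with Hessian $H$. Let $\Psi$ be either the time-one map of gradient flow or the map $\mathrm{id}-\eta\nabla f$, with $\eta>0$ and $\eta\|H\|_\op\le1/2$.
\begin{enumerate}
\item If $w$ is clean, every orbit of $\Psi$ that converges to $w$ does so exponentially fast.
\item Suppose that $H$ has a negative eigenvalue, or that $w$ is clean and is not a local minimizer. Then there is a closed ball $N$ centered at $w$ such that the points whose orbits stay in $N$ and converge form a null set.
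\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Take $W^*$ as in Proposition \ref{prop:hess}. The cone \eqref{eq:B} is a countable union of compact sets, so in both cases we may start in a compact set $\mathcal K$. By Proposition \ref{prop:conf}, each trajectory converges to a critical point in $\mathcal C$. By Propositions \ref{prop:fiber} and \ref{prop:hess}, such a point is clean unless its Hessian has a negative eigenvalue. If its loss is positive, it is not a local minimizer.

Cover the critical points of $\mathcal C$ with positive loss by the interiors of countably many balls from Lemma \ref{lem:dyn}. An orbit converging to one of these points eventually enters one of the corresponding null sets. Preimages of null sets under $\Psi$ are null. Indeed, the time-one map is a local diffeomorphism, and the gradient descent map is polynomial with a Jacobian determinant that is nonzero on $\mathcal C$, hence almost everywhere. So almost every trajectory converges to a point with $f=0$.

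That point is clean, and Lemma \ref{lem:dyn} gives the exponential rate. For the flow, the rate extends to noninteger times because $\|W(t)-W(k)\|^2\le f(W(k))$ for $t\in[k,k+1]$.\qed

\paragraph{What happens outside $\Omega$?} Convergence cannot hold for every teacher and almost every unrestricted initialization. Take $\Sigma=I$ and a star with three leaves, with $n_v=r_v=3$ at the leaves and no input at the root. Let $\theta^*=\sum_{i=1}^3e_i^{\otimes3}$. Set each leaf to $\mathrm{diag}(1,1,0)$. Let the root have entries one at $111$, $222$, $312$, $231$ and $123$, and zero elsewhere. The loss at this point is $1/2$.

For nearby weights, let $a,b,c$ be the third rows of the leaves. The block $(\theta_{3jk})_{j,k\le2}$ is an injective linear function of $a$, and the same holds for $b$ and $c$ in the other two modes. Also $|\theta_{333}|\le C\|a\|\|b\|\|c\|$. For some $C>0$, we thus have near this point
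\[
f\ge\tfrac12+C^{-1}(\|a\|^2+\|b\|^2+\|c\|^2)-C\|a\|\|b\|\|c\|\ge\tfrac12 .
\]
So it is a spurious local minimizer. Local minimizers of analytic functions are Lyapunov stable \cite{ak}, and hence gradient flow fails on an open set of initializations.

\subsection{Explicit convergence guarantees}

Theorem \ref{thm:main} omits a null set of teachers and does not bound the time spent near saddles. Both limitations disappear for specific initializations. In this subsection, $\Sigma=I$ and $\theta^*$ is \emph{any} tensor with $\|\theta^*\|=1$ and $\rank\theta^*_{(v)}\le r_v$ for all $v$. Let $s\in(0,1]$ be the smallest nonzero singular value among the unfoldings $\theta^*_{(v)}$, and let $m=\max_vm_v$.

\begin{theorem}\label{thm:poly}
There is a constant $c_L$, depending only on $L$, with the following property. Let $p\in(0,1)$ and $\gamma\ge(2m/(sp))^{c_L}$. Set $W_L(0)=0$ and
\[
W_v(0)=\gamma^{(L+1)/2-v}\,O_v\quad\text{for }v<L,
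\]
where the $O_v$ are independent and uniformly distributed among matrices with orthonormal columns. With probability at least $1-p$, gradient flow satisfies
\[
\|\theta(t)-\theta^*\|\le\gamma^{2L+1}\exp(-\gamma^{-L}t)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

The initialization uses nothing about the teacher except a lower bound on $s$. The grading makes each node move slowly compared with the later ones, and the subspace $\ran F_v$ then follows a perturbed Oja flow. The proof is in Appendix \ref{app:poly}.

For a star, equal scales suffice, and they can be arbitrary. Let $\Pi_v$ be the orthogonal projector onto $\ran F_v$. We also let it act on $\X_L$ through the factor $\X_v$.

\begin{theorem}\label{thm:tucker}
Consider the Tucker format, that is, a star with $d=L-1$ leaves and $n_L=1$. Let $\alpha>0$, $W_L(0)=0$ and $W_v(0)^\top W_v(0)=\alpha^2I$ for $v<L$. Put
\[
\epsilon_v=\min_{x\in V_v,\ \|x\|=1}\|\Pi_v(0)x\|,\qquad\epsilon=\prod_{v<L}\epsilon_v .
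\]
Then gradient flow satisfies, for all $t\ge0$,
\[
\|\theta(t)-\theta^*\|\le e^{-\lambda t},\qquad\lambda=\Big(\frac{\epsilon^2s}{3d\,(\alpha+2\alpha^{-d})}\Big)^2 .
\]
\end{theorem}

For uniformly random leaves, $\epsilon>0$ almost surely. With high probability each $1/\epsilon_v$ is polynomial in $n_v$, by Step 3 of Appendix \ref{app:poly}.\\

\noindent\textbf{Proof.}
We may assume $\epsilon>0$. Conservation gives $W_v^\top W_v=\alpha^2I+Y_vY_v^\top$, so $\alpha^2\Pi_v\preceq W_vW_v^\top$, with equality at $t=0$. Let $P$ be the orthogonal projector onto $V_v^\perp$. By \eqref{eq:grad}, $P\dot W_v=-PW_vE_v^\top E_v$, so $PW_vW_v^\top P$ is nonincreasing. Hence
\[
P\,\Pi_v(t)P\preceq P\,\Pi_v(0)P .
\]
Let the columns of $O(t)$ be an orthonormal basis of $\ran W_v(t)$. The ordered eigenvalues of $O^\top PO$ are then at most their initial values, so those of $O^\top(I-P)O$ are at least their initial values. Considering the $(\dim V_v)$-th largest one, we obtain
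\begin{equation}\label{eq:angle}
\|\Pi_v(t)x\|\ge\epsilon_v\|x\|\qquad\text{for all }x\in V_v\text{ and }t\ge0 .
\end{equation}

Write $Z=\theta-\theta^*$, $\Pi=\prod_{v<L}\Pi_v$ and $b=\alpha+2\alpha^{-d}$. The singular values of $B_L$ are at least $\alpha^d$, and $\|\theta\|\le2$ because the loss decreases. So $\|W_L\|\le2\alpha^{-d}$, $\|W_v\|_\op\le b$ and $\|\Pi Z\|\le b\|\nabla f\|$. Set
\[
M_v=\theta^*_{(v)}\Big(\bigotimes_{u\ne v,\ u<L}\Pi_u\Big)\theta_{(v)}^{*\top}.
\]
Since $\theta=\Pi\theta^*+\Pi Z$, equation \eqref{eq:grad} gives
\[
-(I-\Pi_v)\nabla_vf\,W_v^\top=(I-\Pi_v)M_v\Pi_v+(I-\Pi_v)\theta^*_{(v)}(\Pi Z)_{(v)}^\top .
\]
Thus $\|(I-\Pi_v)M_v\Pi_v\|\le2b\|\nabla f\|$.

By \eqref{eq:angle}, $M_v\succeq(\epsilon/\epsilon_v)^2\theta^*_{(v)}\theta_{(v)}^{*\top}$. Hence $\ran M_v=V_v$ and $M_v^2\succeq(\epsilon/\epsilon_v)^4s^2\theta^*_{(v)}\theta_{(v)}^{*\top}$. Using \eqref{eq:angle} once more,
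\[
\|(I-\Pi_v)M_v\Pi_v\|\ge\epsilon_v\|(I-\Pi_v)M_v\|\ge\epsilon^2s\,\|(I-\Pi_v)\theta^*\| .
\]
Altogether,
\[
\|Z\|\le\|\Pi Z\|+\sum_{v<L}\|(I-\Pi_v)\theta^*\|\le\frac{3db}{\epsilon^2s}\|\nabla f\| .
\]
So $\dot f=-\|\nabla f\|^2\le-2\lambda f$, and the claim follows from $\|Z(0)\|=1$.\qed

\section{Conclusion and Perspectives}

Imbalance yields global convergence well beyond the situation in which it keeps the Jacobian surjective. In a tree tensor network it keeps the non-root layers injective. For a generic teacher, this is enough to make every saddle either strict or clean. Plain gradient methods then learn a deep nonlinear teacher with no excess width and no spectral initialization.

Several questions are not settled here. We do not know whether Theorem \ref{thm:main} holds for all teachers under \eqref{eq:B}, or for generic teachers without \eqref{eq:B}. The two restrictions cannot both be removed. The time bound of Theorem \ref{thm:poly} is polynomial only for fixed $L$, and we have not optimized its exponent. Finally, our results concern the population loss with independent inputs. It would be valuable to determine how many samples are needed for them to persist.

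\begin{thebibliography}{99}\small
\bibitem{ak} P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. \emph{Systems \& Control Letters}, 2006.
\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 2005.
\bibitem{brtw} B. Bah, H. Rauhut, U. Terstiege and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Information and Inference}, 2022.
\bibitem{cll} Z. Chen, Y. Li and J. Lu. Tensor ring decomposition: optimization landscape and one-loop convergence of alternating least squares. \emph{SIAM J. Matrix Anal. Appl.}, 2020.
\bibitem{clc} Y. Chitour, Z. Liao and R. Couillet. A geometric approach of gradient descent algorithms in linear neural networks. arXiv:1811.03568.
\bibitem{css} N. Cohen, O. Sharir and A. Shashua. On the expressive power of deep learning: a tensor analysis. \emph{COLT}, 2016.
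\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{dhl} S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem{fg} A. Frandsen and R. Ge. Optimization landscape of Tucker decomposition. \emph{Math. Program.}, 2022.
\bibitem{fur} Z. Furman, S. W\"aldchen, Y. Bei and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.
\bibitem{gra} L. Grasedyck. Hierarchical singular value decomposition of tensors. \emph{SIAM J. Matrix Anal. Appl.}, 2010.
\bibitem{lab} H. Labarri\`ere, C. Molinari, L. Rosasco, C. Vega and S. Villa. Optimization insights into deep diagonal linear networks. arXiv:2412.16765, 2024.
\bibitem{lee} J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 2019.
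\bibitem{loj} S. \L{}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.
\bibitem{mgp} S. Marcotte, R. Gribonval and G. Peyr\'e. Abide by the law and follow the flow: conservation laws for gradient flows. \emph{NeurIPS}, 2023.
\bibitem{mvm} H. Min, R. Vidal and E. Mallada. On the convergence of gradient flow on multi-layer linear models. \emph{ICML}, 2023.
\bibitem{ose} I. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.}, 2011.
\bibitem{qwz} Z. Qin, M. Wakin and Z. Zhu. Guaranteed nonconvex factorization approach for tensor train recovery. \emph{JMLR}, 2024.
\bibitem{rmc} N. Razin, A. Maman and N. Cohen. Implicit regularization in hierarchical tensor factorization and deep convolutional neural networks. \emph{ICML}, 2022.
\bibitem{ru} T. Rohwedder and A. Uschmajew. On local convergence of alternating schemes for optimization of convex problems in the tensor train format. \emph{SIAM J. Numer. Anal.}, 2013.
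\bibitem{tong} T. Tong, C. Ma, A. Prater-Bennette, E. Tripp and Y. Chi. Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements. \emph{JMLR}, 2022.
\bibitem{uv} A. Uschmajew and B. Vandereycken. The geometry of algorithms using hierarchical tensors. \emph{Linear Algebra Appl.}, 2013.
\bibitem{vega} C. Vega, C. Molinari, L. Rosasco and S. Villa. Optimization by reparametrization: time-warped mirror flows with singular geometry. arXiv:2610.07040, 2026.
\bibitem{wang} X. Wang, C. Wu, J. Lee, T. Ma and R. Ge. Beyond lazy training for over-parameterized tensor decomposition. \emph{NeurIPS}, 2020.
\bibitem{yhm} W.-Y. Yan, U. Helmke and J. Moore. Global analysis of Oja's flow for neural networks. \emph{IEEE Trans. Neural Networks}, 1994.
\bibitem{yd} T. Ye and S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. \emph{NeurIPS}, 2021.
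\bibitem{zhao} J. Zhao, J. Wang, J. Yang, Z. Bai and Y. Zhang. Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. arXiv:2607.12332, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:dyn}}\label{app:dyn}

There is $c>0$ such that, for all $z$ near $w$,
\begin{equation}\label{eq:desc}
f(z)-f(\Psi(z))\ge c\big(\|\nabla f(z)\|^2+\|\Psi(z)-z\|^2\big).
\end{equation}
For gradient descent this is the descent lemma. For the flow, the left side equals $\int_0^1\|\dot z(t)\|^2dt$. This is at least $\|\Psi(z)-z\|^2$, and $\|\dot z(t)\|\ge e^{-M}\|\nabla f(z)\|$ on $[0,1]$, where $M$ is a local bound on the Hessian.

\paragraph{Step 1: a uniform rate near a clean point} Let $w$ be clean. Write $z-w=(x,y)\in(\ker H)^\perp\times\ker H$. On a small product neighborhood $N_0$ of $w$, the function $f(\cdot,y)$ is $\mu$-strongly convex for some $\mu>0$, and the submanifold on which $f=f(w)$ is a graph $x=\chi(y)$. Hence
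\begin{equation}\label{eq:pl}
f(x,y)-f(w)=f(x,y)-f(\chi(y),y)\le\frac1{2\mu}\|\nabla f(x,y)\|^2 .
\end{equation}
A polynomial has finitely many critical values. We may thus take $N_0$ compact, with \eqref{eq:desc} valid on it, and such that all its critical points have the value $f(w)$.

Let $(z_k)$ be an orbit that stays in $N_0$ and converges to some $z_\infty$. By \eqref{eq:desc}, $z_\infty$ is critical and $f(z_k)\ge f(z_\infty)=f(w)$. By \eqref{eq:desc} and \eqref{eq:pl}, $f(z_k)-f(w)$ decays geometrically, and then so does $\|z_{k+1}-z_k\|$. Therefore
\begin{equation}\label{eq:geo}
\|z_k-z_\infty\|\le C\rho^k ,
\end{equation}
with $C$ and $\rho\in(0,1)$ independent of the orbit. This proves the first statement.

\paragraph{Step 2: the critical set is small} Suppose in addition that $w$ is not a local minimizer, and let $q=\dim\ker H$. Shrinking $N_0$ if necessary, the equation $\nabla_xf=0$ defines an analytic graph $x=\xi(y)$. Set $g(y)=f(\xi(y),y)$. If $g$ were constant, we would have $f\ge f(w)$ near $w$. So $q\ge1$ and $\nabla g\not\equiv0$. The critical points in $N_0$ belong to $\{(\xi(y),y):\nabla g(y)=0\}$. As $\nabla g$ is analytic, they form a set of Hausdorff dimension at most $q-1$.

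\paragraph{Step 3: an invariant cone} In the clean case, keep the coordinates $(x,y)$. If $H$ has a negative eigenvalue, let $y$ instead be the component in the span of the eigenvectors with negative eigenvalues, and let $x$ be the orthogonal component.

The matrix $D\Psi(w)$ is $e^{-H}$ or $I-\eta H$. It preserves the splitting, multiplies $\|x\|$ by at most $a$, and multiplies $\|y\|$ by at least $b$. Here $a<b=1$ in the clean case and $a=1<b$ in the other case. Let $0<\varepsilon\le(b-a)/4$. Take a closed ball $N$ centered at $w$, of diameter at most one, on which $\|D\Psi-D\Psi(w)\|_\op\le\varepsilon$.

Suppose that two points of $N$ satisfy $\|x-x'\|\le\|y-y'\|$. Their images then satisfy
\[
\|x_+-x_+'\|\le(a+2\varepsilon)\|y-y'\|\le(b-2\varepsilon)\|y-y'\|\le\|y_+-y_+'\| .
\]
So two orbits that stay in $N$ and start with the same $x$ obey
\begin{equation}\label{eq:cone}
\|y_0-y_0'\|\le(b-2\varepsilon)^{-k}\|z_k-z_k'\|\qquad\text{for all }k .
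\end{equation}

\paragraph{Step 4: the slices are null} The set in the second statement is Borel. By Fubini's theorem, it suffices to show that each of its slices $\{x=\mathrm{const}\}$ is null. If $H$ has a negative eigenvalue, then $b-2\varepsilon>1$, and by \eqref{eq:cone} a slice contains at most one point.

In the clean case, put $\beta=1/(2q)$. Choose $\varepsilon$ so that $1-2\varepsilon\ge\rho^\beta$, and choose $N\subset N_0$. By \eqref{eq:geo} and \eqref{eq:cone},
\[
\|y_0-y_0'\|\le\rho^{-\beta k}\big(\|z_\infty-z_\infty'\|+2C\rho^k\big).
\]
Take the least $k\ge0$ with $\rho^k\le\|z_\infty-z_\infty'\|$, or let $k\to\infty$ if the limits agree. This gives
\[
\|y_0-y_0'\|\le C'\|z_\infty-z_\infty'\|^{1-\beta}.
\]
The slice is therefore a $(1-\beta)$-H\"older image of a subset of the critical set in $N_0$. By Step 2, its Hausdorff dimension is at most $(q-1)/(1-\beta)<q$. So it is null in $\ker H$.\qed

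\subsection{Proof of Theorem \ref{thm:poly}}\label{app:poly}

Put $\Gamma=2m/(sp)\ge2$ and $\delta=\gamma^{-2}$. Below, $C$ and the constants in $O(\cdot)$ do not depend on $\gamma$ or $t$. They are bounded by powers of $\Gamma$ whose exponents depend only on $L$. Taking $c_L$ large thus ensures any fixed finite list of conditions of the form $C\delta\le1$ or $C\le\gamma$.

\paragraph{Step 1: normalization} Let $\alpha_v=\gamma^{(L+1)/2-v}$ for $v\in[L]$. Since $\prod_v\alpha_v=1$, replacing each $W_v$ by $W_v/\alpha_v$ leaves $\theta$ unchanged. We use these variables from now on. Then
\[
\dot W_v=-\eta_v\nabla_vf,\qquad\eta_v=\gamma^{2v-L-1},\qquad\eta_{v-1}=\delta\eta_v ,
\]
with $W_v(0)=O_v$ for $v<L$. The conservation law becomes
\[
W_v^\top W_v-I=\frac{\eta_v}{\eta_{\pi(v)}}\big(Y_vY_v^\top-Y_v(0)Y_v(0)^\top\big).
\]
It gives $W_v^\top W_v\succeq(1-\delta m)I\succeq\frac12I$ for $v<L$. As $\|\theta\|\le2$, we get $\|W_L\|\le C$. The bounds $\|W_v\|^2\le m+\delta\|W_{\pi(v)}\|^2$ then control all the layers. Consequently, at all times,
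\begin{equation}\label{eq:iso}
F_v^\top F_v=I+O(\delta)\ \ (v<L),\qquad B_v^\top B_v=I+O(\delta),\qquad\|E_v\|\le C .
\end{equation}

\paragraph{Step 2: the errors of the nodes} The projectors $\Pi_v$, $v<L$, commute on $\X_L$, since any two of them are nested or act on different factors. Define
\[
T^0=\theta^*,\qquad T^v=\Pi_vT^{v-1},\qquad M_v=T^{v-1}_{(v)}\big(T^{v-1}_{(v)}\big)^\top\qquad(v<L).
\]
Let $P_v$ be the orthogonal projector onto $\ran M_v\subset\ran B_v$. For $v<L$, let $h_v^2$ be the sum of the squared tangents of the principal angles from $\ran M_v$ to $\ran F_v$. Equivalently,
\[
h_v^2=\tr\varphi(A_v^\top A_v),\qquad A_v=(I-\Pi_v)P_v,\qquad\varphi(z)=\frac z{1-z}.
\]
Put $h_L=\|T^{L-1}-\theta\|$ and $S_v=\sum_{u\ge v}h_u$, with $S_{L+1}=0$. Since $\|T^{u-1}-T^u\|\le\|A_u\|\le h_u$, we have
\begin{equation}\label{eq:res}
\|T^{v-1}-\theta\|\le S_v .
\end{equation}

On $\ran M_u$, the projector $\Pi_u$ shrinks norms by a factor of at most $(1+h_u^2)^{1/2}$. For $v>u$, the factor $\X_u$ lies entirely on one side of the unfolding at $v$. So if $h_1,\dots,h_{v-1}$ are finite, then $M_v$ has the same rank as $\theta^*_{(v)}$, and its nonzero eigenvalues lie in
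\begin{equation}\label{eq:gap}
\Big[\,s^2\prod_{u<v}(1+h_u^2)^{-1},\ 1\Big].
\end{equation}
In particular, $P_v$ is then a smooth function of the weights.

\paragraph{Step 3: the initial errors} Fix $v<L$, condition on $O_1,\dots,O_{v-1}$, and let $k=\rank M_v\le r_v$. The space $\ran F_v$ contains a uniformly random $k$-dimensional subspace of $\ran B_v$. Represent this subspace as the range of a standard Gaussian $m_v\times k$ matrix. Let $G_1$ be its $k\times k$ block along $\ran M_v$, and let $G_2$ be the remaining block. Then $h_v\le\|G_2G_1^{-1}\|$.

Let $\tau\in(0,1)$. By Markov's inequality, $\|G_2\|^2\le m^2/\tau$ except with probability $\tau$. The norm of each row of $G_1^{-1}$ is the inverse of the distance from a column of $G_1$ to the span of the others. This distance is the modulus of a standard Gaussian variable, so $\|G_1^{-1}\|^2\le m/\tau^2$ except with probability $m\tau$. Take $\tau=p/(2mL)$ and note that $h_L(0)\le1$. With probability at least $1-p$,
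\[
h_v(0)\le\bar h:=(2m^2L/p)^{3/2}\qquad\text{for all }v\in[L].
\]
We work on this event, and on the maximal time interval on which all $h_v<3\bar h$. There, by \eqref{eq:gap}, the nonzero eigenvalues of $M_v$ are at least $\mu:=s^2(1+9\bar h^2)^{-L}\ge1/C$.

\paragraph{Step 4: differential inequalities} We claim that, for some $C_0\le C$, all $v\in[L]$ and almost every time in this interval,
\begin{equation}\label{eq:ineq}
\dot h_v\le\eta_v\big(-\mu h_v+C_0S_{v+1}+C_0\delta S_1\big).
\end{equation}
Every tensor obtained by varying $W_v$ alone is fixed by all $\Pi_u$ with $u<v$. So $\theta^*$ can be replaced by $T^{v-1}$ in \eqref{eq:grad}, and \eqref{eq:res} gives $\|\dot W_v\|\le C\eta_vS_v$.

The quantities $\Pi_v$, $P_v$ and $T^{v-1}$ depend only on $W_1,\dots,W_v$, and the last two do not depend on $W_v$. Their derivatives with respect to the weights are bounded by $C$, by \eqref{eq:iso} and the lower bound $\mu$. Hence the motion of the nodes $u<v$ contributes $O(\eta_v\delta S_1)$ to their time derivatives.

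Let $v<L$. The motion of $W_v$ contributes $D+D^\top$ to $\dot\Pi_v$, where
\[
D=\eta_v(I-\Pi_v)B_vB_v^\top(T^{v-1}-\theta)_{(v)}E_v(F_v^\top F_v)^{-1}F_v^\top .
\]
The columns of $(T^{v-1}-\theta)_{(v)}$ lie in $\ran B_v$. By \eqref{eq:iso}, removing $B_vB_v^\top$ and $(F_v^\top F_v)^{-1}$ therefore changes $D$ by $O(\eta_v\delta S_1)$. Next, $(I-\Pi_v)\theta_{(v)}=0$, and $F_vE_v^\top=\theta_{(v)}=\Pi_vT^{v-1}_{(v)}+O(S_{v+1})$ by \eqref{eq:res}. Thus
\[
\dot\Pi_v=\eta_v\big(M_v\Pi_v+\Pi_vM_v-2\Pi_vM_v\Pi_v\big)+O\big(\eta_v(S_{v+1}+\delta S_1)\big),\qquad\dot P_v=O(\eta_v\delta S_1).
\]

View $M_v$ and $Q=P_v\Pi_vP_v$ as operators on $\ran M_v$, so that $h_v^2=\tr(Q^{-1}-I)$. The main term of $\dot\Pi_v$ moves $Q$ with velocity $\eta_v(M_vQ+QM_v-2QM_vQ)$. Its contribution to the derivative of $h_v^2$ is
\[
-2\eta_v\tr\big(M_v(Q^{-1}-I)\big)\le-2\eta_v\mu h_v^2 .
\]
The gradient of $h_v^2$ with respect to $A_v$ is $2A_v\varphi'(A_v^\top A_v)$, which has norm at most $Ch_v$. So the other terms contribute $O(\eta_vh_v(S_{v+1}+\delta S_1))$. This proves \eqref{eq:ineq} where $h_v>0$. The function $h_v$ is locally Lipschitz, so its derivative vanishes almost everywhere on $\{h_v=0\}$, and \eqref{eq:ineq} holds there too.

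For $v=L$, the motion of $W_L$ contributes to $\dot\theta$ the term
\[
\eta_LB_LB_L^\top(T^{L-1}-\theta)=\eta_L(T^{L-1}-\theta)+O(\eta_L\delta S_1).
\]
The other nodes move $\theta$ and $T^{L-1}$ at speed $O(\eta_L\delta S_1)$. Since $\mu\le1$, we obtain \eqref{eq:ineq} again.

\paragraph{Step 5: conclusion} Let $\kappa=1+2C_0/\mu$. Take $c_L$ so large that $\kappa\delta\le1/2$ and $C_0L\kappa^L\delta\le\mu/(4L)$. Define
\[
\mathcal E_v=\sum_{u\ge v}(\kappa\delta)^{u-v}h_u .
\]
Then $h_v\le\mathcal E_v\le S_v$ and $\mathcal E_v(0)\le2\bar h$. Since $\delta^{u-v}\eta_u=\eta_v$, inequality \eqref{eq:ineq} gives
\[
\dot{\mathcal E}_v\le\eta_v\sum_{u\ge v}\kappa^{u-v}\big(-\mu h_u+C_0S_{u+1}+C_0\delta S_1\big)\le\eta_v\Big(-\frac\mu2S_v+\frac\mu{4L}S_1\Big).
\]
For the last step, the total coefficient of $h_u$ coming from the first two terms is at most $\kappa^{u-v}\big(-\mu+C_0/(\kappa-1)\big)\le-\mu/2$.

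As $S_1\le3L\bar h$, the right side is negative whenever $\mathcal E_v\ge2\bar h$. So $h_v\le\mathcal E_v\le2\bar h$ throughout, and the maximal interval is $[0,\infty)$. For $v=1$ we get $\dot{\mathcal E}_1\le-\frac\mu4\eta_1\mathcal E_1$. By \eqref{eq:res},
\[
\|\theta(t)-\theta^*\|\le S_1\le\delta^{-L}\mathcal E_1\le2\bar h\,\gamma^{2L}\exp\Big(-\frac\mu4\gamma^{1-L}t\Big).
\]
The theorem follows once $c_L$ is large enough that $\gamma\ge\max\{2\bar h,4/\mu\}$.\qed

\end{document}
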